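# On the Memory Cutoff Between ∃ℝ and NP in Multi-Environment POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a time-dependent finite-state controller with $q$ memory states attains a given finite-horizon reward is NP-complete for POMDPs, and ∃ℝ-complete for multi-environment POMDPs (ME-POMDPs). We determine how much memory removes this gap. For ME-POMDPs with $n$ environments, we study the promise problem of distinguishing instances where $q$ states suffice from those where $q+\lfloor\alpha n\rfloor$ states do not. This problem is ∃ℝ-complete for every fixed $\alpha<1/2$ and NP-complete for every fixed $\alpha>1/2$. Hardness holds at horizon three. With a larger constant horizon, it also holds when $q$ exceeds any prescribed polynomial in the model size, which answers a question of Bovy et al. negatively unless NP = ∃ℝ. The upper bound rests on a repair theorem: a controller that misses the threshold by a suitable exponentially small amount can be made to meet it with slightly more than $n/2$ additional states.

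## 1 Introduction

A multi-environment partially observable Markov decision process (ME-POMDP) describes an agent that acts in one of $n$ POMDPs without knowing which [2]. A policy is judged by its worst expected reward. Since optimal policies can be very large, one often searches among finite-state controllers (FSCs) of a given size.

Bovy, Probine, Suilen, Topcu, and Jansen [1] showed that, for finite horizons and time-dependent FSCs, this search is NP-complete with one environment and complete for the existential theory of the reals (∃ℝ) with many. They also found that memory can remove the gap. In *blind* models, the problem returns to NP once the controller has $n$ states. In general ME-POMDPs it does not, and they ask whether some larger memory bound has this effect.

We show that no polynomial bound does, unless NP = ∃ℝ. General ME-POMDPs nevertheless have a sharp cutoff when we count *surplus* memory, that is, the states available beyond those of the controller we compete with. The cutoff lies at half a state per environment.

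### Contributions

All results concern time-dependent FSCs and finite horizons given in unary.

1. We prove that ∃ℝ-hardness survives a surplus of $n/2-n^{\gamma}$ states, for every fixed $\gamma\in(0,1)$. This holds at constant horizon, and even when $q$ exceeds a prescribed polynomial in the model size (Theorem 1).
2. We prove that the constant $1/2$ cannot be improved unless NP = ∃ℝ. For every fixed $\alpha>1/2$, a surplus of $\lfloor\alpha n\rfloor$ states puts the problem in NP, with no restriction on the ME-POMDP (Theorems 4 and 5).
3. We show that a surplus of $n-1$ states suffices to confine all randomness to the initial memory state (Proposition 3).

*Outline.* Sections 2 and 3 cover related work and preliminaries. Section 4 gives the lower bound and Section 5 the upper bounds. Proofs that are only sketched there appear in full in the appendices.

## 2 Related Work

The closest work is [1]. Its ∃ℝ-hardness results fix the memory size exactly, so they concern surplus zero. For upper bounds, unrestricted optimal policies are known to mix at most $n$ deterministic policies [1, 3]. Related Carathéodory arguments apply to multi-objective POMDPs [4] and to teams with shared randomness [5]. A $q$-state time-dependent FSC is a mixture of deterministic ones, so these arguments yield an NP certificate with $nq$ states. Our overhead is additive and does not depend on $q$.

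Main and Randour [6] compare forms of randomization in finite-memory strategies when the whole distribution of plays must be preserved. We preserve only $n$ inequalities. Stade [7] proved a PCP theorem for ∃ℝ, and Dorfer et al. [8] study ∃ℝ-hardness of approximation for geometric problems. We do not use these results.

Several of our tools are standard. Checking many products through one polynomial identity is common in proof systems; see, e.g., [9]. We also use the sequence form [10], a version of the performance-difference identity [11], and maximum-volume bases as in [12]. Proposition 3 adapts the splitting of randomized MDP policies [13].

## 3 Preliminaries

The class ∃ℝ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP.

### 3.1 ME-POMDPs and Finite-State Controllers

An ME-POMDP consists of $n$ POMDPs, called *environments*, with common states $S$, actions $A$, observations $Z$, and horizon $H$. At each time $t=0,\dots,H-1$, the agent receives an observation, picks an action, and collects a reward that it does not observe.

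**Definition (Time-dependent FSC).** A controller $\pi$ consists of memory sets $Q_0,\dots,Q_H$, an initial distribution on $Q_0$, and a distribution on $A\times Q_{t+1}$ for each $t<H$ and each pair in $Q_t\times Z$. It *has $q$ states* if $|Q_t|\le q$ for all $t$.

This is the definition of [1], with the action and update maps merged. Let $V(\pi)\in\mathbb R^n$ list the expected total rewards in the environments. We say that $\pi$ *attains* $B$ if $V(\pi)\ge B$ in every coordinate.

We call each distribution of the controller a *row*, and each possible outcome of a row an *edge*. The probability of edge $e$ is $\pi(e)$. The rows at time $t$ form *layer* $t$, and the initial distribution is the only row of layer $-1$. The vector $V(\pi)$ is affine in each layer separately. The *excess* of a layer is its number of edges of positive probability minus its number of rows.

### 3.2 Decision Problems and Encodings

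Models are given as tables of rationals in binary, while $H$ and $q$ are given in unary. We write $N\ge2$ for the total input size.

**Problem 1 (FSC value problem).** Given an ME-POMDP, a rational $B$, and an integer $q$, does a controller with $q$ states attain $B$?

This problem is in ∃ℝ [1]. We relax it using a fixed rational $\alpha\ge0$.

**Problem 2 ($\alpha$-surplus problem).** On the same input, answer *yes* if a controller with $q$ states attains $B$, and *no* if no controller with $q+\lfloor\alpha n\rfloor$ states attains $B$.

This is a promise problem. It belongs to a class if some language in that class contains all yes-instances and excludes all no-instances. Reductions to it must respect the promise.

## 4 Hardness Below the Cutoff

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$. It is ∃ℝ-hard to distinguish instances where a controller with $q$ states attains $0$ from instances where no controller with at most $q+n/2-n^\gamma$ states attains $0$. This holds when $n$ exceeds any given constant and the environments differ only in their rewards. In addition, we may require either of the following.*

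- *(a) The horizon is $3$, and transitions and observations are deterministic.*
- *(b) For a fixed polynomial $p$, we have $q\ge p(\text{size of the ME-POMDP})$, and the horizon is a constant depending on $p$.*

*Proof Sketch.* We reduce from a system of bilinear equations in two distributions of dimension $d$. The agent samples an action from the first distribution. It then memorizes one of $L$ labels and plays a bit, whose bias is a polynomial encoding of the second distribution evaluated at that label. About two environments per label force the resulting statistics to be evaluations of low-degree polynomials.

The agent can correlate the action and the bit only at labels that own more than one memory state. If $d^2$ labels own a single state, polynomial interpolation recovers an exact solution. The full proof is in Appendix A. ∎

Part (b) addresses the question that closes Section 7.2 of [1].

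**Corollary 2.** *For every polynomial $p$, the FSC value problem remains ∃ℝ-complete when restricted to $q\ge p(\text{size of the ME-POMDP})$.*

## 5 Upper Bounds via Surplus Memory

### 5.1 Moving Randomness to the Initial State

We begin with a simple backward sweep that uses about one extra state per environment.

**Proposition 3.** *If a controller with $q$ states attains $B$, then so does a controller with $q+n-1$ states that is deterministic except for its initial distribution. This distribution can be chosen rational and of polynomial bit size.*

*Proof.* Process the layers $t=H-1,\dots,0$. Keeping the other layers fixed, maximize the worst-case reward over layer $t$. This is a linear program with one variable per edge and one for the value. It has one equation per row, and $n$ inequalities besides nonnegativity. At an optimal vertex, the layer therefore has excess at most $n-1$.

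Suppose the rows of a state $c\in Q_t$ have total excess $m$. Sample all of these rows by inverting their distribution functions at one common uniform random number. There are at most $m$ breakpoints, so $c$ behaves as a mixture of at most $m+1$ deterministic states. Replace $c$ by these states, and divide each edge into $c$ according to the mixture weights.

This preserves $V$, makes layer $t$ deterministic, and adds at most $n-1$ states to $Q_t$. No other memory set changes. Finally, choose the initial distribution by a linear program, whose data now have polynomial bit size. ∎

### 5.2 Repairing Approximate Controllers

To halve the surplus, we use an approximate controller as the certificate.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0\le j\le n$ be an integer and let $r=\lceil (n+1)/(j+1)\rceil$. If a controller with $q$ states attains $B-2^{-N^{Cr}}$, then a controller with $q+\lfloor n/2\rfloor+2j$ states attains $B$.*

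*Proof Sketch.* We again sweep backward. If a layer moves the payoff robustly in at most $n/2$ directions, we prune its other random choices and store the remaining ones in about $n/2$ states. Otherwise, that layer can correct more than half of the dimensions of the error. We correct each remaining dimension with one state that tracks a single history. The first cost arises after the current time and the second up to it, so they do not add.

Very small probabilities obstruct both steps. If deleting them removes more than $j$ dimensions from the set of possible payoffs, we delete them and restart, which happens fewer than $r$ times. Otherwise, we treat those dimensions exactly, using $2j$ states. The full proof is in Appendix B. ∎

### 5.3 The Cutoff

**Theorem 5.** *The $\alpha$-surplus problem is ∃ℝ-complete for $\alpha<1/2$ and NP-complete for $\alpha>1/2$. For $\alpha=1/2$, it is in NP for each fixed number of environments.*

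*Proof.* For $\alpha<1/2$, hardness follows from Theorem 1, and membership follows from that of Problem 1.

For membership when $\alpha>1/2$, we may assume $\alpha\le1$. Put $j=\lfloor(\lfloor\alpha n\rfloor-\lfloor n/2\rfloor)/2\rfloor$. Then $j+1\ge(\alpha-\frac12)n/2$, so the number $r$ in Theorem 4 is bounded by a constant. It is also bounded when $n$ is fixed and $j=0$.

Guess a $q$-state controller whose probabilities have polynomially many bits, and check by dynamic programming that it attains $B-2^{-N^{Cr}}$. On a yes-instance, rounding an exact solution gives such a controller. On a no-instance, Theorem 4 shows that none exists.

Finally, NP-hardness holds with $n=q=1$. The value problem for blind MDPs is NP-hard [14], and a fixed action sequence is optimal there. ∎

## 6 Conclusion

The ∃ℝ-hardness of finite-horizon controller synthesis in ME-POMDPs survives any polynomial amount of memory, and its cutoff in surplus memory is half a state per environment. We leave open the boundary case $\alpha=1/2$ with unbounded $n$. Our hard instances have $q\ge n/2-1$, so the cutoff for Markovian policies ($q=1$) may be smaller. Also, Theorem 4 does not bound the bit size of the repaired controller, whereas Proposition 3 does.

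## A Proofs for Section 4

The following problem is ∃ℝ-hard [15], and is also used in [1]. Given integer $d\times d$ matrices $C_1,\dots,C_m$, decide whether there are probability vectors $\mathbf x,\mathbf y$ with $\mathbf x^\top C_l\mathbf y=0$ for all $l$. We index coordinates by $0,\dots,d-1$.

*Proof of Theorem 1.* Fix a constant $c\ge1$ and take an integer $L\ge(d^2+1)^{1/\gamma}$ of polynomial magnitude. The set of *labels* is $\Sigma=\{1/L,2/L,\dots,1\}$. Put $q=L^c$.

**Dynamics.** All environments share the following process of horizon $2c+1$.

- At time $0$, the agent sees a blank observation and chooses $a\in\{0,\dots,d-1\}$.
- At times $1,\dots,c$, it sees independent uniform labels $s_1,\dots,s_c$.
- At times $c+1,\dots,2c$, it sees blank observations and is asked to repeat the labels in order. At time $2c$, it also chooses a bit $\beta$.

An action has one component for each of these three kinds of choice, and unused components are ignored. The environment checks one hidden, uniformly chosen position of the repetition. Let $\mathrm{err}$ be the probability that this check fails. Then $\mathrm{err}=0$ exactly when the whole word is repeated almost surely. The state stores only the time, $a$, $s_1$, the current label, and the checked position with its label.

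For $s\in\Sigma$, define
$$Y_s=\mathbb E[\beta\mid s_1=s],\qquad G_s=\mathbb E[s^a\beta\mid s_1=s].$$
Any affine function $\phi_0+\sum_s(\mu_sY_s+\nu_sG_s)$ is the expectation of the final reward $\phi_0+L\beta(\mu_{s_1}+\nu_{s_1}s_1^a)$. The quantity $-\mathrm{err}$ is an expected reward as well.

**Environments.** Let $\mathcal A\subseteq\mathbb R^{2L}$ be the affine space of pairs $(Y,G)$ of the form
$$Y_s=\sum_b\mathbf y_b\,s^{db},\qquad G_s=\sum_{a,b}X_{ab}\,s^{a+db},$$
where $\sum_b\mathbf y_b=1$ and $\langle C_l,X\rangle=0$ for all $l$.

Since $L\ge d^2$, interpolation recovers each $\mathbf y_b$ as a linear function of $Y$. In particular, $\dim\mathcal A\ge d-1$. Gaussian elimination therefore yields affine functions $f_1,\dots,f_{2L-d+1}$, some possibly zero, whose common zero set is $\mathcal A$.

We create environments with expected rewards
$$f_1,\ \dots,\ f_{2L-d+1},\qquad -\sum_if_i-\mathrm{err},\qquad \mathbf y_0,\ \dots,\ \mathbf y_{d-1}.$$
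Thus $n=2L+2$. A controller attains $0$ exactly when $\mathrm{err}=0$, $(Y,G)\in\mathcal A$, and $\mathbf y\ge0$.

**Completeness.** Let $(\mathbf x,\mathbf y)$ be a solution. Draw $a$ from $\mathbf x$, store the word in $L^c$ states, and repeat it. Play $\beta=1$ with probability $\sum_b\mathbf y_bs_1^{db}\in[0,1]$. The three conditions hold with $X=\mathbf x\mathbf y^\top$.

**Soundness.** We have $n/2-n^\gamma\le L-d^2$. Suppose that a controller with $q+L-d^2$ states attains $0$. Let $\mathbf x$ be the distribution of $a$, and let $\mathbf y,X$ represent $(Y,G)\in\mathcal A$. Then $\mathbf y$ is a probability vector.

For a word $w\in\Sigma^c$, let $Q(w)$ be the set of memory states that have positive probability at time $c+1$, given $w$. All remaining observations are blank, so the memory state determines the distribution of the remaining actions. As $\mathrm{err}=0$, the $q$ nonempty sets $Q(w)$ are pairwise disjoint.

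Hence at most $L-d^2$ of these sets have more than one element. So there are at least $d^2$ labels $s$ such that $Q(w)$ is a singleton for every word $w$ starting with $s$.

Given such a word, $\beta$ is independent of $a$. Moreover, $a$ is independent of the word. For each of these labels, it follows that $G_s=\mathbb E[s^a]\,Y_s$, that is,
$$\sum_{a,b}X_{ab}\,s^{a+db}=\sum_{a,b}\mathbf x_a\mathbf y_b\,s^{a+db}.$$
The exponents $a+db$ are distinct and less than $d^2$. Agreement at $d^2$ points forces $X=\mathbf x\mathbf y^\top$, so $(\mathbf x,\mathbf y)$ is a solution.

**Restrictions.** Increasing $L$ makes $n$ exceed any constant. For (a), take $c=1$ and make $s_1$ part of the initial state. For (b), take $L$ at least as large as $c$ and the size of the bilinear system. The ME-POMDP then has size $L^{O(1)}$, with an exponent independent of $c$. Thus $q=L^c$ meets the required bound for a large enough constant $c$. ∎

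## B Proofs for Section 5

### B.1 Plans and Scripts

Apply one increasing affine map to all rewards, and adjust $B$, so that every trajectory has total reward in $[0,1]$. Moving probability $\mu$ within a row then changes each coordinate of $V$ by at most $\mu$. All norms are maximum norms.

Put $k=\lfloor n/2\rfloor$. Let $P\ge2$ be a power of two, polynomial in $N$, that bounds the number of edges of a controller with $q+k+2j$ states. In each row, we designate a most likely edge as the *pivot*. Its probability is at least $1/P$.

A layer is *coarse* if its probabilities are multiples of $g=1/(4P^2)$. A *$t$-controller* is a controller whose layers after $t$ are coarse. Its layers $-1,\dots,t$ are *open*. We write $\operatorname{supp}\sigma$ for the set of open edges of positive probability in a $t$-controller $\sigma$.

A *path* is a possibly empty sequence of edges from the open layers $-1,0,\dots$, each leaving the memory state that the previous edge entered. It is *full* if it ends in layer $t$. The empty path $\emptyset$ is followed by the initial row. Any other path that is not full is followed by the $|Z|$ rows of its last state.

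A *flow* is a real function $f$ on paths such that $\sum_{e\in R}f(\omega e)=f(\omega)$ whenever row $R$ follows $\omega$. It is *null* if $f(\emptyset)=0$. It is a *plan* if it is nonnegative and $f(\emptyset)=1$.

A plan $x$ describes the policy that takes edge $e$ after $\omega$ with probability $x(\omega e)/x(\omega)$, and then runs the coarse layers. Its payoff is
$$V(x)=\sum_{\omega\text{ full}}x(\omega)\,v(\omega),$$
where the vectors $v(\omega)\in[0,1]^n$ depend only on the model and the coarse layers. They have a common denominator of $N^{O(1)}$ bits. We extend $V$ linearly to all flows. The controller $\sigma$ itself has the plan $x_\sigma(\omega)=\prod_{e\in\omega}\sigma(e)$.

The *script* $x_\sigma^\omega$ is the plan that takes the edges of $\omega$ for as long as the observations permit, and follows $\sigma$ afterwards. Thus $x_\sigma^\emptyset=x_\sigma$. For each row $R$ following $\omega$, and each flow $f$,
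$$\sum_{e\in R}\sigma(e)\,(x_\sigma^{\omega e}-x_\sigma^\omega)=0,\qquad f=f(\emptyset)\,x_\sigma+\sum_{\omega e}f(\omega e)\,(x_\sigma^{\omega e}-x_\sigma^{\omega}).\tag{1}$$
The first identity is immediate. For the second, let $f_\ell$ agree with $f$ on paths of length at most $\ell$ and continue according to $\sigma$. The terms with $|\omega e|=\ell$ add up to $f_\ell-f_{\ell-1}$, so the sum telescopes.

For a set $E$ of open edges that meets every open row, define
$$W(E)=\operatorname{span}\{V(x)-V(x'):x,x'\text{ are plans using only edges of }E\}.$$

We call $\sigma$ *$\eta$-exact* if some plan $x$, its *witness*, satisfies $V(x)\ge B$ and $|x-x_\sigma|\le\eta\,x_\sigma$ on all paths. This implies $V(\sigma)\ge B-\eta$.

Finally, fix a power of two $M=2^{N^{O(1)}}$ that exceeds the number of paths, $(2|Z|)^{H+1}$, $P4^P$, and $64n^2P^2$, and that is large enough for the next lemma.

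### B.2 Supporting Lemmas

**Lemma 6.** *Every $w\in W(E)$ equals $V(f)$ for a null flow $f$ that is supported on paths in $E$ and satisfies $\|f\|\le M\|w\|$.*

*Proof.* By sampling all choices in advance, we can write any plan using $E$ as a mixture of $0/1$-valued plans using $E$. Hence $W(E)$ has a basis of at most $n$ payoff differences of such plans. These vectors have $N^{O(1)}$ bits. By Cramer's rule, the coefficients of $w$ in this basis have absolute value at most $2^{N^{O(1)}}\|w\|$. Take the same combination of the differences of plans. ∎

**Lemma 7 (Rounding).** *Let $\pi$ be a $t$-controller and let $\theta\le1/2$ be a power of two. We can round its open probabilities to multiples of $\theta/(MP^2)$, obtaining $\sigma$ with $\operatorname{supp}\sigma\subseteq\operatorname{supp}\pi$, so that*
$$x_\pi=x_\sigma+\sum_\omega\lambda_\omega(x_\sigma^\omega-x_\sigma),\qquad\lambda\ge0,\quad\sum_\omega\lambda_\omega\le\theta,$$
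*where $\omega$ ranges over the nonempty paths in $\operatorname{supp}\pi$.*

*Proof.* Put $\delta=\theta/M$. Round all non-pivot probabilities down, and give the remainder to the pivots. Each pivot gains at most $\delta/P$, so $\pi(e)\ge(1-\delta)\sigma(e)$ for every edge.

For $|\omega e|=\ell$, put
$$\kappa_\ell=(2|Z|)^{t+2-\ell}\delta,\qquad \mu(\omega e)=x_\pi(\omega)\bigl(\pi(e)-(1-\kappa_\ell)\sigma(e)\bigr).$$
Then $\mu(\omega e)\ge(\kappa_\ell-\delta)\,x_\pi(\omega e)\ge0$, and the sum of $\mu(\omega e)$ over one row is $\kappa_\ell\,x_\pi(\omega)$. Also, $\mu$ vanishes on paths that leave $\operatorname{supp}\pi$. By (1),
$$x_\pi=x_\sigma+\sum_{\omega e}\mu(\omega e)\,(x_\sigma^{\omega e}-x_\sigma^\omega).$$

Collect the coefficient of each script. For a full path, it is $\mu(\omega)\ge0$. For any other path of length $\ell\ge1$, it is at least $(\kappa_\ell-\delta-|Z|\kappa_{\ell+1})\,x_\pi(\omega)\ge0$. For the empty path, it is $1-\kappa_1\ge1-\theta$. The coefficients sum to one, which proves the lemma. ∎

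**Lemma 8 (Splitting).** *Let $\sigma$ be an $\eta$-exact $t$-controller with $t\ge0$ and $\eta\le1/M$, whose layer $t$ has excess $m$. By adding $m$ states at time $t$, we obtain an $M\eta$-exact $(t-1)$-controller $\sigma'$ with $W(\operatorname{supp}\sigma')\subseteq W(\operatorname{supp}\sigma)$.*

*Proof.* Fix $c\in Q_t$. Let $e_1,e_2,\dots$ be the non-pivot edges of positive probability in its rows, and let $p_i=\sigma(e_i)$. Let $\bar p_i$ be the largest multiple of $g$ that is at most $\max(0,p_i-g)$. Then $gp_i\le p_i-\bar p_i\le2g$.

Replace $c$ by states $c_0,c_1,\dots$. State $c_0$ uses the probabilities $\bar p$. State $c_i$ does the same, but adds $1/P$ to edge $e_i$. Pivots receive the remainder. These rows are coarse and use no new edges. Put
$$w_i=P(p_i-\bar p_i)\le\frac1{2P},\qquad w_0=1-\sum_{i\ge1}w_i\ge\frac12.$$
The mixture of the new states with weights $w$ reproduces every row of $c$. Divide each edge into $c$ according to $w$. Doing this for all $c$ defines $\sigma'$. Every plan in $\operatorname{supp}\sigma'$ induces a plan in $\operatorname{supp}\sigma$ with the same payoff, which gives the inclusion.

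Let $x$ be a witness for $\sigma$, and let $\omega$ be a path in $\operatorname{supp}\sigma$ that enters $c$. The number $x(\omega e_i)/x(\omega)$ differs from $p_i$ by at most $4\eta p_i$. Substitute it for $p_i$ in the formulas for $w$, keeping $\bar p$ fixed. Each resulting weight $w_i(\omega)$, including $w_0(\omega)$, differs from $w_i$ by at most $(4\eta/g)w_i$.

Dividing $x(\omega)$ according to these weights gives a plan for $\sigma'$ with payoff $V(x)$. Its relative error is at most $(1+\eta)(1+4\eta/g)-1\le M\eta$. ∎

For the next two lemmas, let $t\ge0$, and let $F$ be the set of non-pivot edges of positive probability in layer $t$. Thus $|F|$ is the excess. For $u\in\mathbb R^F$, obtain $\sigma_u$ by multiplying $\sigma(e)$ by $1+u_e$ for each $e\in F$ and adjusting the pivots. Define the linear map
$$Du=V(\sigma_u)-V(\sigma).$$

**Lemma 9 (Repair).** *Let $\sigma$ be an $\eta$-exact $t$-controller with $0<\eta\le M^{-2}$. Suppose that $\|Du\|\ge M^4\eta\|u\|$ on a subspace $U\subseteq\mathbb R^F$. Then $B$ is attained by a controller with at most $n-\dim U$ additional states at each time up to $t$, and none later.*

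*Proof.* For a nonempty path $\omega e$ in $\operatorname{supp}\sigma$, define the null flow
$$h_{\omega e}=x_\sigma(\omega e)\,(x_\sigma^{\omega e}-x_\sigma^\omega).$$
If a path $\omega'$ starts with $\omega e'$, where $e'$ lies in the row of $e$, then
$$h_{\omega e}(\omega')=x_\sigma(\omega')\,\bigl(\mathbf 1[e'=e]-\sigma(e)\bigr).\tag{2}$$
On all other paths, $h_{\omega e}$ is zero. Thus $|h_\omega|\le x_\sigma$ and $\|V(h_\omega)\|\le1$. By (1), every null flow $f$ supported in $\operatorname{supp}\sigma$ satisfies
$$f=\sum_\omega\frac{f(\omega)}{x_\sigma(\omega)}\,h_\omega.\tag{3}$$
In particular, a witness $x$ satisfies $x-x_\sigma=\sum_\omega\psi_\omega h_\omega$ with $\|\psi\|\le\eta$.

Consider the vectors $V(h_\omega)$ modulo $D(U)$. Among them, choose a basis of their span with maximum volume. It corresponds to at most $n-\dim U$ paths $\omega_i$. By Cramer's rule, each $V(h_\omega)$ equals $Du+\sum_is_iV(h_{\omega_i})$ for some $u\in U$ and $\|s\|\le1$. Here $\|Du\|\le n+1$, so $\|u\|\le(n+1)/(M^4\eta)$.

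It follows that for every $\phi$ with $\|\phi\|\le\eta$, the equation
$$Du+\sum_is_iV(h_{\omega_i})=\sum_\omega(\psi_\omega-\phi_\omega)V(h_\omega)\tag{4}$$
has a unique solution $(u,s)$ with $u\in U$. This solution is affine in $\phi$ and satisfies
$$\|s\|\le2M\eta,\qquad\|u\|\le2(n+1)/M^3.$$

Passing from $\sigma$ to $\sigma_u$ changes each edge of layer $t$ by a relative amount of at most $P\|u\|<1$. Define $h^u_\omega$ from $\sigma_u$ as we defined $h_\omega$ from $\sigma$. By (2), $|h^u_\omega-h_\omega|\le2P\|u\|\,x_\sigma$. So (3) gives
$$\sum_is_i(h^u_{\omega_i}-h_{\omega_i})=\sum_\omega\phi'_\omega h_\omega,\qquad\|\phi'\|\le2nP\|s\|\|u\|\le\eta.$$

The map $\phi\mapsto\phi'$ is continuous, so Brouwer's theorem gives a fixed point. At that point, put
$$y=x_{\sigma_u}+\sum_is_ih^u_{\omega_i}.$$
This is a plan, since $n\|s\|\le1$. By (4), $V(y)=V(x)\ge B$.

It remains to implement $y$. By (2), we have $y(\omega e)=y(\omega)\sigma_u(e)$ unless $\omega$ is a proper prefix of some $\omega_i$. Add one memory state for each nonempty proper prefix of an $\omega_i$. Initially, and in these states, choose edges according to $y$. Once the path is no longer such a prefix, move to the ordinary state in which it ends, and follow $\sigma_u$. Each $\omega_i$ contributes at most one state at each time up to $t$. ∎

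**Lemma 10 (Pruning).** *Let $0<\rho\le1$ and $\Lambda=M^6\rho^{-(H+1)}$. Let $\sigma$ be an $\eta$-exact $t$-controller with $0<\eta\le1/\Lambda$, whose layer $t$ has excess greater than $k+j$. Let $E$ be a set of open edges, each of probability at least $\rho$, that contains all open pivots. Suppose that $W(E)$ has codimension at most $j$ in $W(\operatorname{supp}\sigma)$. Then one of the following holds.*

1. *$B$ is attained with at most $k$ additional states at each time up to $t$, and none later.*
2. *Changing only layer $t$ yields a $\Lambda\eta$-exact controller in which no non-pivot probability has more than doubled and all edges of $E$ still have probability at least $\rho$. Moreover, either an edge has left the support, or an edge of $E$ in layer $t$ has probability exactly $\rho$.*

*Proof.* Let $x$ be a witness. Obtain a flow $x_u$ by multiplying $x(\omega e)$ by $1+u_e$ for each $e\in F$. Compensate on the path $\omega e^*$, where $e^*$ is the pivot in the row of $e$. The linear map $\tilde Du=V(x_u)-V(x)$ is given by
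$$\tilde Du=\sum_{\omega e:\,e\in F}u_e\,x(\omega e)\,\bigl(v(\omega e)-v(\omega e^*)\bigr).$$
Since $v(\omega e)-v(\omega e^*)=V(x_\sigma^{\omega e})-V(x_\sigma^{\omega e^*})$, its values lie in $W(\operatorname{supp}\sigma)$. Also, $\|\tilde Du-Du\|\le M\eta\|u\|$.

The subspace $U=\{u:\tilde Du\in W(E)\}$ has dimension at least $|F|-j\ge k+1$. If Lemma 9 applies to $U$, we get the first outcome, because $n-k-1\le k$.

Otherwise, some $u\in U$ has $\|u\|=1$ and $\|\tilde Du\|\le2M^4\eta$. Choose its sign so that some coordinate equals $-1$. Let $s\in[0,1]$ be largest such that $\sigma_{su}$ gives every edge of $E$ probability at least $\rho$. If $s=1$, an edge leaves the support. If $s<1$, an edge of $E$ in layer $t$ has probability exactly $\rho$.

It remains to find a witness for $\sigma_{su}$. On paths that do not end in a pivot of layer $t$, the relative error between $x_{su}$ and $x_{\sigma_{su}}$ is still at most $\eta$. On a path $\omega e^*$, their difference is at most
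$$\eta\,x_\sigma(\omega)\le(\eta/\rho)\,x_{\sigma_{su}}(\omega e^*).$$

Lemma 6 gives a null flow $f$ with $V(f)=-s\tilde Du$ and $\|f\|\le2M^5\eta$. It is supported on paths in $E$, where $x_{\sigma_{su}}\ge\rho^{H+1}$. Hence $x_{su}+f$ has payoff $V(x)$ and relative error at most $\Lambda\eta\le1$. It is therefore nonnegative, and it is the required witness. ∎

### B.3 Proof of Theorem 4

Put $\varepsilon_r=2^{-N^{Cr}}$. We prove the following statement by induction on $r\ge0$.

**Claim.** *Let $\pi$ be a $t$-controller with at most $q$ states at times up to $t$, and at most $q+k+2j$ states later. If $V(\pi)\ge B-\varepsilon_r$ and $\dim W(\operatorname{supp}\pi)<r(j+1)$, then a controller with $q+k+2j$ states attains $B$.*

The theorem is the case $t=H-1$, since the dimension is at most $n$. The claim is vacuous for $r=0$. For $r\ge1$, write $W=W(\operatorname{supp}\pi)$ and put
$$\rho=\frac{\varepsilon_{r-1}}{2M},\qquad\Lambda=M^6\rho^{-(H+1)},\qquad\theta=\Lambda^{-H(2P+1)-2}.$$
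These are powers of two, and $\log(1/\theta)\le N^{O(1)}\log(1/\varepsilon_{r-1})$.

**Step 1: An exact mixture of scripts.** Obtain $\sigma$ from Lemma 7. For each nonempty path $\omega$ in $\operatorname{supp}\pi$, put $d_\omega=V(x_\sigma^\omega)-V(\sigma)\in W$. Consider the linear program
$$\max\Bigl\{\min_i\Bigl(V(\sigma)+\sum_\omega\lambda_\omega d_\omega\Bigr)_i\ :\ \lambda\ge0,\ \sum_\omega\lambda_\omega\le\theta\Bigr\}.$$
By Lemma 7, its value is at least $B-\varepsilon_r$.

The program has only $n+1$ constraints besides nonnegativity. By Cramer's rule, its value is a rational of $N^{O(1)}\log(1/\varepsilon_{r-1})$ bits. For a large enough absolute constant $C$, this value either equals $B$ or differs from $B$ by more than $\varepsilon_{r-1}^{N^C}=\varepsilon_r$. So the value is at least $B$. Fix an optimal $\lambda$, and note that $V(\sigma)\ge B-\theta$.

**Step 2: Keeping only $j$ scripts.** Let $E$ consist of the open edges with $\sigma(e)\ge\rho$. Suppose that $W(E)$ has codimension greater than $j$ in $W$. Move the probability of all other open edges to the pivots. The resulting controller attains $B-\theta-P\rho\ge B-\varepsilon_{r-1}$, and the induction hypothesis applies to it.

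We may thus assume that the codimension is at most $j$. Minimize $\sum_\omega\lambda'_\omega$ subject to $\lambda'\ge0$ and
$$w:=\sum_\omega(\lambda_\omega-\lambda'_\omega)\,d_\omega\in W(E).$$
A basic optimal solution has at most $j$ nonzero entries and total weight at most $\theta$.

Let $\sigma'$ start script $\omega$ with probability $\lambda'_\omega$, and run $\sigma$ otherwise. Each script needs at most one fresh *script state* at each time up to $t$. Script states are entered only from other script states, or through initial edges of probability at most $\theta<\rho$. Each script state stands for an ordinary state and uses only edges that $\pi$ supports there. Hence $W(\operatorname{supp}\sigma')\subseteq W$.

Lemma 6 gives a null flow $f$ on paths in $E$ with $V(f)=w$ and $\|f\|\le2M\theta$. On these paths, $x_{\sigma'}\ge\rho^{H+1}/2$. Since $V(x_{\sigma'}+f)\ge B$, the controller $\sigma'$ is $\Lambda\theta$-exact.

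**Step 3: The backward sweep.** Start from $\sigma'$. While $t\ge0$, reset $E$ to the set of open edges of probability at least $\rho$, and process layer $t$ as follows.

1. If $W(E)$ has codimension greater than $j$ in $W$, *exit*.
2. Otherwise, if the excess is at most $k+j$, apply Lemma 8 and proceed to layer $t-1$.
3. Otherwise, apply Lemma 10. In its first outcome, *stop*. In its second outcome, remove from $E$ the edges of layer $t$ that have probability exactly $\rho$, choose the pivots afresh, and return to item 1.

We check that the lemmas apply. Each repetition of item 3 shrinks the support or $E$, so there are at most $2P$ repetitions per layer. An open edge outside $E$ therefore has probability at most $4^P\rho<1/P$, and so $E$ always contains the open pivots.

The space spanned by payoff differences of plans in the current support stays inside $W$. There are at most $H(2P+1)$ applications of Lemmas 8 and 10, and each multiplies the exactness parameter by at most $\Lambda$. By the choice of $\theta$, this parameter never exceeds $1/\Lambda$.

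Throughout, there are at most $q+j$ states at times up to $t$, and at most $(q+j)+(k+j)$ states later. The sweep ends in one of three ways.

- **It stops in item 3.** Lemma 10 gives a controller that attains $B$. It has at most $q+j+k$ states at times up to $t$, and at most $q+k+2j$ later.
- **It reaches $t=-1$.** A witness is now a distribution on $Q_0$. Using it as the initial distribution attains $B$.
- **It exits in item 1.** Move the probability of all open edges outside $E$ to the pivots. The script states at times up to $t$ become unreachable, and we delete them. The resulting controller has at most $q$ states at these times and attains $B-1/\Lambda-P4^P\rho\ge B-\varepsilon_{r-1}$. Since $\dim W(E)<(r-1)(j+1)$, the induction hypothesis applies.

In each case, a controller with $q+k+2j$ states attains $B$. ∎
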